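# A Short Proof of Exact Coverage for Cheaply Bootstrapped Stochastic Gradient Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lam and Wang construct confidence intervals for stochastic gradient descent from a fixed number of bootstrap runs. Their proof of asymptotically exact coverage uses Berry–Esseen bounds for nonlinear statistics and several limit theorems for stochastic approximation. We give a short proof whose only nonelementary inputs are the strong law of large numbers and Lindeberg's theorem. One expansion around the population minimizer handles both resampling schemes, for both averaged and last iterates. We also show that the published statement is false in some cases at the endpoint step size $\eta/t$. Our proof covers every step size for which the statement is true, under weaker assumptions.

## 1 Introduction

Many estimation problems ask for the minimizer $x^*$ of an expected loss
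$$H(x)=\mathbb E_{\zeta\sim P}[h(x,\zeta)],\qquad x\in\mathbb R^d,$$
given i.i.d. observations $\zeta_1,\dots,\zeta_n$ from $P$. From a fixed starting point $x_0$, stochastic gradient descent (SGD) computes
$$x_t=x_{t-1}-\eta_t\nabla h(x_{t-1},\zeta_t),\qquad \eta_t=\eta t^{-\alpha},$$
and reports $x_n$. Its averaged version (ASGD) reports the mean of $x_1,\dots,x_n$.

Lam and Wang (2026) obtain confidence intervals for the coordinates of $x^*$ from $B$ additional runs. The cheap offline bootstrap (COfB) resamples the observations, and the cheap online bootstrap (COnB) multiplies the gradients by random weights. Their main result, Theorem 1 of their paper, asserts that coverage tends to the nominal level as $n\to\infty$ with $B$ fixed. Our aim is to prove this result directly.

### 1.1 Existing Proofs and Challenges

The original proof treats an offline run as SGD for the empirical loss and centers it at the empirical minimizer $\hat x_n$. The optimization problem then changes with $n$, so the normal approximation must be uniform over data distributions. Lam and Wang derive this uniformity from the Berry–Esseen theory of Shao and Zhang (2022), with separate arguments for ASGD and SGD. They also use M-estimation, Glivenko–Cantelli classes, and the analyses of Sacks (1958) and Polyak and Juditsky (1992). For COnB they invoke the bootstrap theorem of Fang et al. (2018).

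Later work addresses related questions. Sheshukova et al. (2026) and Butyrin et al. (2026) prove finite-sample bounds for the online bootstrap with bounded multipliers, the latter for linear recursions. Levin et al. (2026) bootstrap the last iterate of federated linear recursions. Paul and Kuchibhotla (2026) and Zeng et al. (2026) study other procedures with few replicates. We know of no other proof of the full Lam–Wang theorem.

### 1.2 Our Contributions

We expand every run around $x^*$, using the population Hessian. Resampling perturbs the mean gradient and Hessian at $x^*$ by $O(1/n)$ in mean square, which the usual moment recursion absorbs. All runs thus reduce to linear statistics with the *same deterministic coefficients*.

We then normalize by the standard deviation of the linear statistic. The normalized coefficients are uniformly small and bounded in $\ell^2$, while the mean square errors of the iterates are dominated by a square-summable sequence. Cauchy–Schwarz therefore removes the remainder in all cases at once. Table 1 compares the two proofs.

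| Step | Lam and Wang (2026) | This paper |
|---|---|---|
| Offline ASGD | Uniform Berry–Esseen bound | Lemma 4 and Lindeberg's theorem |
| Offline SGD | Second Berry–Esseen bound, via coupled trajectories | Same argument |
| Online runs | Theorem of Fang et al. | Same argument |
| Empirical minimizer | M-estimation and uniform laws of large numbers | Not used |
| Limiting covariance | Identified for each output | Not used |

*Table 1: Ingredients of the two proofs.*

Several ingredients are borrowed. The $t$-pivot and the passage from conditional limits to independence come from Lam (2022); see also Bücher and Kojadinovic (2019). Linearizing the recursion is classical (Sacks, 1958; Polyak and Juditsky, 1992), and Fang et al. (2018) do so for online runs. The moment recursion follows Chung (1954) and Moulines and Bach (2011). Finite-sample normalization appears in Shao and Zhang (2022) and Sheshukova et al. (2026), and Zhu et al. (2024) note that it suffices for $t$-intervals from independent runs. Wei et al. (2023) treat general weighted averages of iterates. Our contribution is the common reduction that includes offline runs, together with the analysis of the endpoint $\alpha=1$. We do not recover the quantitative bounds that occur as intermediate steps in the original proof.

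## 2 Methodology

A *run* is a recursion
$$x_t=x_{t-1}-\eta_t w_t\nabla h(x_{t-1},z_t),\qquad 1\le t\le n,\tag{1}$$
started at $x_0$, of one of three kinds:

- *Original:* $w_t=1$ and $z_t=\zeta_t$.
- *Offline:* $w_t=1$, and the $z_t$ are drawn independently from the empirical distribution $\hat P_n$ of the data.
- *Online:* $z_t=\zeta_t$, and the $w_t$ are i.i.d. exponential with mean one.

Resampling indices and multipliers are independent of the data and across runs. Fix a coordinate $i$, with basis vector $e_i$. The output of a run is
$$y=\sum_{k=1}^n p_k\,e_i^\top x_k,$$
where $p_k=1/n$ for ASGD and $p_k=\mathbf 1\{k=n\}$ for SGD.

Let $y_0$ be the original output. Let $y_1,\dots,y_B$ be the outputs of $B$ offline runs (COfB) or $B$ online runs (COnB), and let $\bar y$ be their mean. Write $q_k$ for the $1-\gamma/2$ quantile of Student's distribution with $k$ degrees of freedom. The two intervals are
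$$\mathcal I_n=\Big[y_0\pm q_B\Big(\frac1B\sum_{b=1}^B(y_b-y_0)^2\Big)^{1/2}\Big],\qquad B\ge1,$$
$$\mathcal J_n=\Big[y_0\pm q_{B-1}\Big(\frac1{B-1}\sum_{b=1}^B(y_b-\bar y)^2\Big)^{1/2}\Big],\qquad B\ge2.$$
Lam and Wang use $\mathcal I_n$ for both schemes with ASGD, and $\mathcal J_n$ for COfB with SGD.

## 3 Main Theoretical Guarantees

**Assumption 1.** Each $h(\cdot,\zeta)$ is twice continuously differentiable, with $lI\preceq\nabla^2h(x,\zeta)\preceq LI$ for constants $0<l\le L$. On a neighborhood of $x^*$, the Hessian is Lipschitz in $x$, uniformly in $\zeta$.

**Assumption 2.** The vector $\xi(\zeta)=\nabla h(x^*,\zeta)$ is square integrable, and $S=\mathbb E[\xi\xi^\top]$ is positive definite.

**Assumption 3.** Either $1/2<\alpha<1$ and $\eta>0$, or $\alpha=1$ and $\eta l\ge1/2$.

Assumptions 1 and 2 follow from those of Lam and Wang. We do not need their fourth moment, uniform convergence, or Glivenko–Cantelli conditions.

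**Theorem 1.** *Suppose Assumptions 1–3 hold, and fix $i$, $B$, and $\gamma\in(0,1)$. Each of the following intervals contains $x_i^*$ with probability tending to $1-\gamma$:*

1. *$\mathcal I_n$ for COnB, with ASGD or SGD;*
2. *$\mathcal J_n$ for COfB, with ASGD or SGD;*
3. *$\mathcal I_n$ for COfB with ASGD, provided $\alpha<1$.*

The published claim for SGD assumes $\alpha=1$ and $\eta l>1/2$, so it is contained in part 2. The published claims for ASGD allow every $\alpha\in(1/2,1]$ and $\eta>0$. Parts 1 and 3 contain them except in two cases: COfB with $\alpha=1$, and COnB with $\alpha=1$ and $\eta l<1/2$. In both cases the claim is false.

**Proposition 2.** *Let $\alpha=1$ and $\eta,l>0$. Take $d=1$, $h(x,\zeta)=lx^2/2+\zeta x$, and $\zeta\sim N(0,1)$, and use ASGD with $B=1$. For COfB there exist $x_0$ and $\gamma$ such that $\mathbb P(x^*\in\mathcal I_n)\not\to1-\gamma$. If $\eta l<1/2$, the same holds for COnB.*

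This example satisfies all the hypotheses of the published ASGD claims. Its Hessian is constant and its gradient noise is Gaussian. Almost surely, its empirical loss converges uniformly on bounded sets and its empirical minimizer tends to $x^*=0$. We prove Proposition 2 in Appendix A.2.

The original COfB argument uses $\sqrt n(\bar x_n-\hat x_n)\to0$ in probability, where $\bar x_n$ is the ASGD output. That step relies on Polyak and Juditsky (1992), whose conditions exclude $\alpha=1$. Part 2 shows that using $\mathcal J_n$ repairs COfB at this endpoint when $\eta l\ge1/2$. Part 1 also establishes COnB for SGD, which Lam and Wang left open.

## 4 Arguments behind the Main Guarantees

We first linearize a single run, then find the joint limit of the linear terms, and finally form the pivots.

Translate so that $x^*=0$. Throughout, $C$ denotes a positive constant that may change between occurrences and does not depend on $n$ or on time indices. Put $G=\mathbb E\nabla^2h(0,\zeta)\succeq lI$. Assumption 1 gives, for all $x$ and $z$,
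$$\|\nabla h(x,z)-\xi(z)\|\le L\|x\|,\qquad
\|\nabla h(x,z)-\xi(z)-\nabla^2h(0,z)x\|\le C\|x\|^2.\tag{2}$$
The second bound is Taylor's formula near zero, and follows from the bound $2L\|x\|$ away from zero. The first justifies differentiation under the expectation, so $\mathbb E\xi=\nabla H(0)=0$.

### 4.1 Linearization via a Common Second Moment Bound

With the conventions $\eta_0=1$ and $p_0=0$, define for $0\le t\le k\le n$
$$\Phi_{t,k}=\prod_{j=t+1}^k(I-\eta_jG),\qquad a_t=\eta_t\sum_{k=t}^np_k\Phi_{t,k}e_i.$$
Set $s_n^2=\sum_t\|a_t\|^2$ and $\bar a=n^{-1}\sum_ta_t$. Unmarked sums over $t$ run from $1$ to $n$, and we suppress the dependence of the coefficients on $n$. The following deterministic fact is checked in Appendix A.1.

**Lemma 3.** *For both outputs, $\max_{0\le t\le n}\|a_t\|=o(s_n)$. For ASGD with $\alpha<1$, also $\sum_t\|a_t-\bar a\|^2=o(s_n^2)$.*

Let $\sigma_n^2=\sum_ta_t^\top Sa_t$ and $c_t=-a_t/\sigma_n$. Since $S$ is positive definite,
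$$\sum_tc_t^\top Sc_t=1,\qquad \sum_t\|c_t\|^2\le C,\qquad \max_{0\le t\le n}\|c_t\|\to0.\tag{3}$$

**Lemma 4.** *For each kind of run, $y/\sigma_n=\sum_tw_t\,c_t^\top\xi(z_t)+o_{\mathbb P}(1)$.*

**Proof.** Let $\mathcal F_t$ be generated by $(w_s,z_s)_{s\le t}$ and, for an offline run, the whole data set. Given $\mathcal F_{t-1}$, the variables $w_t$ and $z_t$ are independent, $w_t$ has mean one and second moment at most two, and $z_t$ has law $Q$. Here $Q=\hat P_n$ for an offline run and $Q=P$ otherwise. Unconditionally, $z_t\sim P$.

Put $m_Q=\int\xi\,dQ$ and $G_Q=\int\nabla^2h(0,z)\,Q(dz)$. Both $m_Q$ and $G_Q-G$ are either zero or averages of $n$ centered, square-integrable i.i.d. terms. Hence
$$\mathbb E\|m_Q\|^2+\mathbb E\|G_Q-G\|^2\le C/n.\tag{4}$$

*Second moments.* Let $u_t=\mathbb E\|x_t\|^2$. By strong convexity,
$$\int x^\top\nabla h(x,z)\,Q(dz)\ge l\|x\|^2+x^\top m_Q\ge\tfrac34l\|x\|^2-\|m_Q\|^2/l.$$
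Square (1), take expectations, and use (2), (4), and $1/n\le C\eta_t$. This gives
$$u_t\le\big(1-\tfrac32l\eta_t+C\eta_t^2\big)u_{t-1}+C\eta_t^2.\tag{5}$$
Let $\beta=\min(\alpha,2/3)>1/2$ and $v_t=(t+1)^\beta u_t$. For large $t$, Assumption 3 gives $1/t\le2l\eta_t$, and so $(1+1/t)^\beta\le1+\frac43l\eta_t$. Thus, beyond an index independent of $n$,
$$v_t\le(1-l\eta_t/7)v_{t-1}+C\eta_t\le\max(v_{t-1},\,7C/l).$$
The finitely many earlier terms are bounded by (5). Therefore
$$u_{t-1}\le Ct^{-\beta},\qquad 1\le t\le n.\tag{6}$$

*The remainder.* Define $r_t=w_t\big(\nabla h(x_{t-1},z_t)-\xi(z_t)\big)-Gx_{t-1}$, so that
$$x_t=(I-\eta_tG)x_{t-1}-\eta_t\big(w_t\xi(z_t)+r_t\big).$$
Iterating, and using the symmetry of $\Phi_{t,k}$, we obtain
$$y/\sigma_n=-c_0^\top x_0+\sum_tw_t\,c_t^\top\xi(z_t)+\sum_tc_t^\top r_t.$$
The first term tends to zero by (3).

Let $\bar r_t=\mathbb E[r_t\mid\mathcal F_{t-1}]$. By (2),
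$$\|r_t\|\le L(w_t+1)\|x_{t-1}\|,\qquad \|\bar r_t\|\le\|G_Q-G\|\,\|x_{t-1}\|+C\|x_{t-1}\|^2.$$
By (4) and (6), both $\mathbb E\|r_t\|^2$ and $\mathbb E\|\bar r_t\|$ are at most $Ct^{-\beta}$. The martingale differences $r_t-\bar r_t$ are orthogonal and the $c_t$ are bounded, so
$$\mathbb E\Big|\sum_tc_t^\top r_t\Big|\le\Big(\sum_t\|c_t\|^2\,\mathbb E\|r_t\|^2\Big)^{1/2}+\sum_t\|c_t\|\,\mathbb E\|\bar r_t\|\le C\big(\sqrt{R_n}+R_n\big),$$
where $R_n=\sum_t\|c_t\|t^{-\beta}$. For any fixed $T$, Cauchy–Schwarz and (3) give
$$R_n\le T\max_t\|c_t\|+C\Big(\sum_{t>T}t^{-2\beta}\Big)^{1/2}.$$
Let $n\to\infty$ and then $T\to\infty$. Since $2\beta>1$, we get $R_n\to0$. ∎

### 4.2 From Linearization to Asymptotic Independence

Write $\xi_t=\xi(\zeta_t)$ and $\bar\xi=n^{-1}\sum_t\xi_t$. Let $(w_{t,b},z_{t,b})$ be the inputs of run $b$, and define
$$U_0=\sum_tc_t^\top\xi_t,\qquad
U_b=\begin{cases}\sum_t(w_{t,b}-1)\,c_t^\top\xi_t&\text{for COnB},\\[2pt]
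\sum_tc_t^\top\big(\xi(z_{t,b})-\bar\xi\big)&\text{for COfB}.\end{cases}$$

**Lemma 5.** *For both schemes, $(U_0,\dots,U_B)$ converges in distribution to $N(0,I_{B+1})$.*

**Proof.** We use Lindeberg's theorem in the following form (cf. Hájek and Šidák, 1967). For each $n$, let $Y_{n1},\dots,Y_{nn}$ be centered i.i.d. vectors, with $(\|Y_{n1}\|^2)_n$ uniformly integrable. Let the deterministic vectors $g_{nt}$ satisfy $\sum_t\|g_{nt}\|^2\le C$ and $\max_t\|g_{nt}\|\to0$. If the variance of $\sum_tg_{nt}^\top Y_{nt}$ tends to $v$, then this sum converges in distribution to $N(0,v)$. Indeed, its Lindeberg sum at level $\varepsilon$ is at most
$$C\,\mathbb E\big[\|Y_{n1}\|^2\,\mathbf 1\{\|Y_{n1}\|\max_t\|g_{nt}\|>\varepsilon\}\big]\to0.$$
In particular, (3) shows that $U_0$ is asymptotically standard normal.

For COnB, the vectors $(\xi_t,(w_{t,1}-1)\xi_t,\dots,(w_{t,B}-1)\xi_t)$ are centered and i.i.d., with covariance $\operatorname{diag}(S,\dots,S)$. Taking $g_{nt}=(\theta_0c_t,\dots,\theta_Bc_t)$ shows that $\sum_b\theta_bU_b$ converges to $N(0,\|\theta\|^2)$ for every $\theta\in\mathbb R^{B+1}$. This proves the claim.

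For COfB, we argue as for the bootstrapped mean (van der Vaart, 1998, Chapter 23). By the strong law, almost surely $\bar\xi\to0$, the sample covariance of the $\xi_t$ tends to $S$, and
$$\frac1n\sum_t\|\xi_t\|^2\mathbf 1\{\|\xi_t\|>K\}\to\mathbb E\big[\|\xi\|^2\mathbf 1\{\|\xi\|>K\}\big]\quad\text{for every integer }K.$$
For almost every data sequence, the criterion above therefore applies conditionally to $Y_{nt}=\xi(z_{t,1})-\bar\xi$, with $g_{nt}=c_t$ and $v=1$. So the conditional characteristic function $\varphi_n$ of $U_1$ satisfies $\varphi_n(\theta)\to e^{-\theta^2/2}$ almost surely. Given the data, $U_0$ is fixed and $U_1,\dots,U_B$ are i.i.d. By bounded convergence,
$$\mathbb E\,e^{\mathrm i\sum_{b=0}^B\theta_bU_b}=\mathbb E\Big[e^{\mathrm i\theta_0U_0}\prod_{b=1}^B\varphi_n(\theta_b)\Big]\to e^{-\|\theta\|^2/2}.\tag{7}$$
∎

### 4.3 From Asymptotic Independence to Exact Coverage

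**Proof of Theorem 1.** Let $Z_0,\dots,Z_B$ be independent standard normals, and let $\bar Z$ be the mean of $Z_1,\dots,Z_B$. The ratios
$$\frac{Z_0}{\big(B^{-1}\sum_{b=1}^BZ_b^2\big)^{1/2}}\qquad\text{and}\qquad\frac{Z_0}{\big((B-1)^{-1}\sum_{b=1}^B(Z_b-\bar Z)^2\big)^{1/2}}\tag{8}$$
have Student distributions with $B$ and $B-1$ degrees of freedom. Both are scale invariant and almost everywhere continuous.

For COnB, Lemma 4 gives
$$(y_0,\;y_1-y_0,\;\dots,\;y_B-y_0)/\sigma_n=(U_0,\dots,U_B)+o_{\mathbb P}(1).\tag{9}$$
Lemma 5 and the first ratio in (8) yield part 1.

For COfB, put $\bar c=n^{-1}\sum_tc_t$ and $M=\sum_tc_t^\top\bar\xi=\sum_t\bar c^\top\xi_t$. Lemma 4 gives
$$y_0/\sigma_n=U_0+o_{\mathbb P}(1),\qquad y_b/\sigma_n=M+U_b+o_{\mathbb P}(1)\quad(b\ge1).\tag{10}$$
The common term $M$ cancels in $y_b-\bar y$. Lemma 5 and the second ratio in (8) yield part 2.

Finally, for ASGD with $\alpha<1$, Lemma 3 gives
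$$\mathbb E(U_0-M)^2\le C\sum_t\|c_t-\bar c\|^2\to0.$$
Then (10) implies (9), and part 3 follows. ∎

## Appendix A. Remaining Proofs

### A.1 Proof of Lemma 3

In an orthonormal eigenbasis of $G$, every squared norm in the lemma is a fixed nonnegative combination of its scalar counterparts. We may therefore replace $G$ by a number $\lambda\ge l$ and $e_i$ by $1$.

*The case $\alpha<1$.* Put $\lambda_t=\lambda-(1/\eta_{t+1}-1/\eta_t)$, so that $\lambda_t\to\lambda$. Separating the term $k=t$ in the definition of $a_t$ gives
$$a_t=p_t\eta_t+(1-\lambda_t\eta_t)a_{t+1}\quad(0\le t\le n),\qquad a_{n+1}=0.\tag{11}$$
Fix $t_0\ge1$ such that $\lambda_t\ge\lambda/2$ and $\lambda_t\eta_t\le1$ for $t\ge t_0$.

For SGD, $a_t=\eta_n\prod_{k=t}^{n-1}(1-\lambda_k\eta_k)$. Thus $\max_t|a_t|\le C\eta_n$. Also $a_{n-j}/\eta_n\to1$ for each fixed $j$, so $s_n/\eta_n\to\infty$, as required.

For ASGD and $t\ge t_0$, (11) expresses $na_t$ as a convex combination of $1/\lambda_t,\dots,1/\lambda_n$ and $0$. The weight on $0$ is
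$$\prod_{k=t}^n(1-\lambda_k\eta_k)\le e^{-\lambda(n-t)\eta_n/2}.$$
Hence $|na_t|\le C$, and $t_0$ further steps of (11) extend this bound to all $t\ge0$. Since $n\eta_n\to\infty$, we also have $na_t\to1/\lambda$ uniformly on $\varepsilon n\le t\le(1-\varepsilon)n$, for each $\varepsilon>0$. It follows that
$$\sum_t\big(a_t-1/(n\lambda)\big)^2=o(1/n),$$
a version of Lemma 1 of Polyak and Juditsky (1992). Consequently $ns_n^2\to\lambda^{-2}$ and $\sum_t(a_t-\bar a)^2=o(1/n)$. Both assertions follow.

*The case $\alpha=1$.* Put $\kappa=\eta\lambda$. For any $\kappa>0$, summing $\log(1-\kappa/j)=-\kappa/j+O(j^{-2})$ over indices $j>\kappa$ gives
$$|\Phi_{t,k}|\le C\Big(\frac{t+1}{k+1}\Big)^{\kappa},\qquad\text{and}\qquad \Phi_{t,k}\ge C^{-1}\Big(\frac{t+1}{k+1}\Big)^{\kappa}\ \text{ if }t+1>\kappa.\tag{12}$$
Here $\kappa\ge1/2$. With $\nu=\min(\kappa,3/4)$, both outputs satisfy
$$|a_t|\le C\eta_t(t+1)^\nu\sum_{k=1}^np_k(k+1)^{-\nu}\le Cn^{-\nu}.$$
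For $\kappa\le t\le n/2$ we have $\sum_{k\ge t}p_k\ge1/2$, and hence $a_t\ge C^{-1}t^{\kappa-1}n^{-\kappa}$. Summing squares gives, for large $n$,
$$s_n^2\ge\frac1{Cn}\ \text{ if }\kappa>\tfrac12,\qquad s_n^2\ge\frac{\log n}{Cn}\ \text{ if }\kappa=\tfrac12.\tag{13}$$
In either case $n^{-\nu}=o(s_n)$. ∎

### A.2 Proof of Proposition 2

This subsection is not used in the proof of Theorem 1. In the example, $x^*=0$, $\xi(\zeta)=\zeta$, and $\sigma_n=s_n$. Put $\kappa=\eta l$.

*COfB with $\kappa\ge1/2$.* Take any $x_0$ and $\gamma=1/2$, so that $q_1=1$. Let $V=U_0-M=\sum_t(c_t-\bar c)\zeta_t$. By (10),
$$(y_0,\;y_1-y_0)/\sigma_n=(U_0,\;U_1-V)+o_{\mathbb P}(1).$$
The pair $(U_0,V)$ is centered Gaussian, with $\operatorname{Var}U_0=1$ and
$$\operatorname{Var}V=\operatorname{Cov}(U_0,V)=\delta_n:=\sum_t(c_t-\bar c)^2=1-n\bar c^2.$$

We claim that $\delta_n\not\to0$. Otherwise, for each $\varepsilon\in(0,1/2)$, the sum of $c_t^2$ over the last $\lfloor\varepsilon n\rfloor$ indices would tend to $\varepsilon$. On those indices, however, $|a_t|\le\varepsilon\eta_t\le2\eta\varepsilon/n$ for large $n$. By (13) the sum is at most $C\varepsilon^3$, with $C$ independent of $\varepsilon$. This is a contradiction for small $\varepsilon$.

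Pass to a subsequence on which $\delta_n\to\delta>0$. Since $(U_0,V)$ is a function of the data, the argument for (7) makes $U_1$ asymptotically independent of it. Thus $(U_0,U_1-V)$ converges to a centered Gaussian pair $(X,Y)$ with variances $1$ and $1+\delta$ and covariance $-\delta$. This pair is nondegenerate because $\delta\le1$. Along the subsequence, coverage tends to
$$\mathbb P(|X|\le|Y|)=\mathbb P\big((Y-X)(Y+X)\ge0\big)>\tfrac12,$$
because the two centered Gaussian factors have covariance $\delta>0$.

*Both schemes with $\kappa<1/2$.* Take $x_0\ge1$. The constants below do not depend on $x_0$. By (12), $a_0\ge C^{-1}n^{-\kappa}$ and $|a_t|\le Ct^{\kappa-1}n^{-\kappa}$ for $t\ge1$. Since $\sum_{t\ge1}t^{2\kappa-2}<\infty$, we have $s_n\le Ca_0$. The original run satisfies $y_0=a_0x_0-\sum_ta_t\zeta_t$, so
$$\mathbb E(y_0-a_0x_0)^2\le Ca_0^2.$$

For an offline run, $\mathbb E[z_sz_t]=1/n$ when $s\ne t$. Hence
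$$\mathbb E(y_1-a_0x_0)^2\le s_n^2+\frac1n\Big(\sum_ta_t\Big)^2\le2s_n^2.$$
For an online run, $u_t=\mathbb Ex_t^2$ satisfies
$$u_t=\big(1-2\kappa/t+2\kappa^2/t^2\big)u_{t-1}+2\eta^2/t^2.$$
Then $v_t=(t+1)^{2\kappa}u_t$ obeys $v_t\le(1+Ct^{-2})v_{t-1}+Ct^{2\kappa-2}$, so $v_t\le Cx_0^2$. Minkowski's inequality gives $\mathbb Ey_1^2\le Ca_0^2x_0^2$. For both schemes, therefore,
$$\mathbb E(y_1-y_0)^2\le Ca_0^2x_0^2.$$

Choose $\gamma$ so that $q_1=1/x_0$, that is, $1-\gamma=\frac2\pi\arctan(1/x_0)\ge1/(2x_0)$. If $0\in\mathcal I_n$, then
$$|y_0-a_0x_0|\ge a_0x_0/2\qquad\text{or}\qquad|y_1-y_0|\ge a_0x_0^2/2.$$
By Chebyshev's inequality, coverage is at most $C/x_0^2$ for every $n$. For large $x_0$, this bound is strictly less than $1-\gamma$. ∎
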